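# Signed Nested Sequents of Bounded Depth Capture Elementary Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuznets and Lellmann asked whether the depth of the trunk of a grafted hypersequent induces a natural hierarchy of logics. We identify this hierarchy for calculi in which formulae carry finitely many signs and sequents need not have a formula interpretation. For $d\ge1$, a substitution-closed logic over finitely many connectives has a finite cut-free calculus of this kind, of nesting depth $d$ and with weakening and contraction, if and only if it is decidable in time $\exp_{d+1}(O(n))$. Here $n$ is the number of distinct subformulae and $\exp_k$ is a tower of $k$ exponentials.

The hierarchy is strict already for ordinary two-sided calculi. For every $d\geq1$ we give a Sahlqvist logic with three modalities that is $(d+1)$-EXPTIME-complete and has a cut-free calculus of depth $d$ under the standard formula interpretation. It has no effective set-based calculus of smaller depth with the subformula property, whatever the rule format or interpretation, and cuts on a polynomial-time computable set of formulae do not help.

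## 1 Introduction

When a logic has no known cut-free sequent calculus, the usual remedy is to add structure. Hypersequents [Avr96] are finite collections of sequents, and nested sequents [Brü09] are finite trees of them. Between the two lie the *grafted hypersequents* of Kuznets and Lellmann [KL16], in which hypersequents are attached to a nested *trunk* of bounded depth. A trunk of depth $t$ yields trees of depth $t+1$. Kuznets and Lellmann showed that $t=0$ suffices for $\mathsf{K5}$ and $\mathsf{KD5}$. Following a reviewer, they asked whether the trunk depth that a logic requires defines a natural hierarchy.

A lower bound on depth must exclude calculi that nobody has designed yet. If it is proved for a fixed rule format or formula interpretation, a different format or one more kind of component may evade it. In this article we determine what depth itself contributes, for every $d\ge1$.

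- **Characterisation** (Theorem 6.1). Allow finitely many signs in place of the two sides of a sequent. A logic then has a finite schematic cut-free calculus of depth $d$, with weakening and contraction, exactly when it is decidable in time $\exp_{d+1}(O(n))$. Arbitrary effective set-based calculi with the subformula property capture the same logics. In particular, signed grafted hypersequents with a one-node trunk capture time $2^{2^{O(n)}}$.
- **Strictness** (Theorem 6.3). A logic $\mathsf L_d$ with three modalities and three Sahlqvist axioms has an ordinary cut-free calculus of depth $d$. It has no effective set-based calculus of smaller depth in which the formulae needed for a proof can be listed in polynomial time.

Neither result uses an unproved complexity assumption. The calculi of the first result encode decision procedures and come with no formula interpretation. The second shows that the separations do not depend on admitting such calculi.

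Both results rest on one construction: a tree of depth $d$ can operate a queue of $d$-fold exponential length using only positive information, so that weakening and contraction cannot corrupt it. For the characterisation we must also make schematic rules count the subformulae of their input, although they can neither create fresh formulae nor test that two formulae differ.

**Related Work.** The limitative results of [LP13, Lel14] concern specified rule formats, as do those obtained from failures of interpolation [vdGJK26]. Lyon et al. [LCG+23] order formalisms by their data structures and study translations between them. Bounded-depth calculi yield complexity upper bounds in [KL16, vdGJK23, GO26], and our Proposition 2.6 is a folklore counting argument of this kind. For substructural logics with contraction or weakening, passing to hypersequents does not raise the Ackermannian upper bound [BGR26]. We know of no earlier characterisation of the logics having calculi of a given depth.

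Our queue adapts the yardstick technique of [Sto74, SVW87, HV89]. The closest lower bounds are the doubly exponential one of [ALT07] and those for $\mathsf K\times\mathsf K$ in [GJL15]. Our rule $\bigcirc$ resembles the implication rules for intuitionistic modal logics in [Str13, BGGO24]. The characterisation has analogues in database theory, such as [CNR19]. From [RT15, BCK+21] we take the idea that order and equality may be guessed, since false equalities are harmless for properties closed under homomorphisms. The rules used there can create new elements, whereas ours cannot.

**Preliminaries and Notation.** A language has variables $p_1,p_2,\ldots$ and finitely many connectives. A *logic* is a set of formulae closed under substitution. We write $\mathrm{Sub}(A)$ for the set of subformulae of $A$.

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $k$-EXPTIME is given by time $\exp_k(|w|^{O(1)})$ on input $w$. For $k\ge2$, a logic belongs to $\mathsf E_k$ if membership of a formula with $n$ distinct subformulae is decidable in time $\exp_k(O(n))$. Here variables are renamed to lie among $p_1,\dots,p_n$. Such a formula has length $2^{O(n)}$, so it does not matter whether the input shares repeated subformulae.

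We use two classical results.

- *Time hierarchy* [HS65]. If $T'$ is time-constructible and $T^2=o(T')$, some problem is decidable in time $O(T')$ but not in time $O(T)$. In particular, $k$-EXPTIME $\subsetneq(k+1)$-EXPTIME.
- *Alternation* [CKS81]. Every deterministic Turing machine has an equivalent alternating one which accepts $w$ in space $O(|w|+\log T)$ whenever the former accepts $w$ in $T$ steps.

## 2 Calculi of Bounded Depth

**Definition 2.1** (Sequents)**.** Fix a finite set of *signs* containing $\mathsf F$. A *sequent* is a finite multiset of signed formulae $\mathsf s{:}A$ and bracketed sequents $[\mathcal N]$. We view it as a tree whose nodes are its *components* and whose root we call its *trunk*. Its *depth* is the maximal nesting of brackets. A calculus is *for* a logic $L$ if, for formulae $A$ in the language of $L$, it derives $\mathsf F{:}A$ exactly when $A\in L$.

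With the signs $\mathsf T$ (antecedent) and $\mathsf F$ (consequent), depth $0$ gives Gentzen's sequents and depth $1$ gives the grafted hypersequents of [KL16].

Let $\mathcal G\{\ \}$ denote a sequent with a hole in some component. Weakening and contraction are

$$\frac{\mathcal G\{\varnothing\}}{\mathcal G\{\mathcal N\}}\ \mathsf W\qquad\qquad\frac{\mathcal G\{\mathcal N,\mathcal N\}}{\mathcal G\{\mathcal N\}}\ \mathsf C$$

Write $\mathcal N\preceq\mathcal M$ if every signed formula in the trunk of $\mathcal N$ is in the trunk of $\mathcal M$, and for every $[\mathcal N']\in\mathcal N$ there is $[\mathcal M']\in\mathcal M$ with $\mathcal N'\preceq\mathcal M'$.

**Lemma 2.2.** *If $\mathcal N\preceq\mathcal M$, then $\mathcal M$ is derivable from $\mathcal N$ by $\mathsf W$ and $\mathsf C$ without exceeding the depth of $\mathcal M$.*

*Proof.* By induction on depth, turn each $[\mathcal N']$ into a copy of the corresponding $[\mathcal M']$. Then contract duplicates and add what is missing. ∎

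We use a narrow notion of calculus for constructions and a wide one for lower bounds.

**Definition 2.3** (Schematic calculi)**.** A *schematic rule* consists of a sequent $\mathcal C$, finitely many sequents $\mathcal P_i$ whose trees extend the tree of $\mathcal C$, and a set of *permitted* signs. Every formula of each $\mathcal P_i$ must be a subformula of a formula of $\mathcal C$.

An instance is obtained by applying a substitution and adding a *context* at each node of $\mathcal C$. A context is a sequent in which only permitted signs occur, and it is the same in the conclusion $\mathcal C$ and in all premisses $\mathcal P_i$.

A *schematic calculus of depth $d$* consists of $\mathsf W$, $\mathsf C$ and finitely many schematic rules, restricted to sequents of depth at most $d$.

Such a calculus is cut-free: every formula in a derivation is a subformula of a formula in the endsequent.

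A sequent is *set-based* if no component has two equal members. Deleting duplicates, starting at the leaves, turns any sequent into its set-based *reduct*. When measuring size, we write a sequent as a table of its subformulae together with a tree of pointers into the table.

**Definition 2.4** (Effective calculi)**.** An *effective calculus of depth $d$* is a set of inferences, each with finitely many premisses, between set-based sequents of depth at most $d$. We require a polynomial $p$ and an algorithm such that:

1. on each string $w$, the algorithm stops within $2^{p(|w|)}$ steps and outputs either nothing or an inference of the calculus;
2. each inference whose sequents have size at most $\ell$ is output on some string of length at most $p(\ell)$.

An effective calculus for $L$ may use additional connectives. It has *pool* $\Phi$ if every $A\in L$ has a derivation using only formulae from the finite set $\Phi(A)$. It has the *subformula property* if it has pool $\mathrm{Sub}$.

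For example, any set of such inferences with boundedly many premisses that is decidable in exponential time is effective. No interpretation of sequents and no closure under substitution is assumed.

**Lemma 2.5.** *A logic with a schematic calculus of depth $d$ has an effective calculus of depth $d$ with the subformula property.*

*Proof.* Replace every sequent by its reduct, and replace $\mathsf W,\mathsf C$ by all inferences from $\mathcal N$ to $\mathcal M$ with $\mathcal N\preceq\mathcal M$. By Lemma 2.2, the same formulae are derivable. The latter inferences serve as their own codes. An instance of a schematic rule is coded by the rule, the substitution and the reducts of the contexts. These determine the reduced inference, and their size is polynomial in that of the reduced conclusion. ∎

**Proposition 2.6** (Upper bounds)**.** *Let $L$ have an effective calculus of depth $d$ with pool $\Phi$.*

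1. *If $d\ge1$ and $\Phi=\mathrm{Sub}$, then $L\in\mathsf E_{d+1}$.*
2. *If $\Phi(A)$ is computable in time $\exp_j(|A|^{O(1)})$, then $L$ is in $(d+j+1)$-EXPTIME.*

*Proof.* Let there be $c$ signs, and let $\Phi(A)$ have $n$ members and size $s$. The number $t_k$ of set-based sequents over $\Phi(A)$ of depth at most $k$ satisfies $t_0=2^{cn}$ and $t_{k+1}=2^{cn+t_k}$. Hence $t_k\le\exp_{k+1}(O(n))$.

In a set-based sequent of depth at most $d$, each component has at most $t_{d-1}$ children, and none if $d=0$. Its size is therefore bounded by some $\ell=(s+\exp_d(O(n)))^{O(1)}$.

Run the algorithm on all strings of length at most $p(\ell)$, keep the inferences over $\Phi(A)$, and compute the sequents they derive by iteration. This decides $A\in L$ in time $2^{\ell^{O(1)}}$. In case 1 we have $s=n^{O(1)}$, and in case 2 we have $n,s\le\exp_j(|A|^{O(1)})$. Both claims follow. ∎

## 3 A Cut-Free Calculus for $\mathsf L_d$

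From now on $d\geq1$. Consider the language with $\bot$, $\to$ and three boxes $\Box$, $\bigcirc$, $\boxplus$, interpreted by relations $R$, $S$, $U$ respectively. The other Boolean connectives and $\Diamond=\neg\Box\neg$ are abbreviations. One may read $\bigcirc$ as "at every next moment" and $\boxplus$ as "at all later moments".

**Definition 3.1.** $\mathsf L_d$ is the least normal logic in this language containing

$$\Box^{d+1}\bot,\qquad\Diamond{\bigcirc}p\to{\bigcirc}\Diamond p,\qquad\boxplus p\to{\bigcirc}(p\wedge\boxplus p).$$

By Sahlqvist's theorem [BdRV01], $\mathsf L_d$ is the logic of the frames in which $R^{d+1}=\varnothing$, $S\subseteq U$, $xSyUz$ implies $xUz$, and

$$\text{if } xRy\text{ and }xSx',\text{ then }x'Ry'\text{ and }ySy'\text{ for some }y'.\tag{fc}$$

Our calculus uses only the signs $\mathsf T,\mathsf F$ and the standard formula interpretation

$$\iota(\mathcal N)=\bigwedge_{\mathsf T:A\in\mathcal N}A\to\bigvee_{\mathsf F:B\in\mathcal N}B\vee\bigvee_{[\mathcal M]\in\mathcal N}\Box\iota(\mathcal M).$$

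We say that $\mathcal N$ is *refuted* at a world if $\iota(\mathcal N)$ is false there. The sequent $\mathcal N^\circ$ has the same tree as $\mathcal N$. In each component, $\mathsf T{:}{\bigcirc}B$ is replaced by $\mathsf T{:}B$, and $\mathsf T{:}{\boxplus}B$ is replaced by $\mathsf T{:}B,\mathsf T{:}{\boxplus}B$. All other formulae are deleted. The calculus $\mathcal R_d$ consists of $\mathsf W$, $\mathsf C$ and the rules of Figure 1, restricted to depth at most $d$.

Figure 1: The logical rules of $\mathcal R_d$. In $\mathsf{bd}$ the hole has depth $d$.

$$\frac{}{\mathcal G\{\mathsf T{:}p,\mathsf F{:}p\}}\qquad\frac{}{\mathcal G\{\mathsf T{:}\bot\}}\qquad\frac{\mathcal G\{\mathsf F{:}A\}\quad\mathcal G\{\mathsf T{:}B\}}{\mathcal G\{\mathsf T{:}A\to B\}}\to_L\qquad\frac{\mathcal G\{\mathsf T{:}A,\mathsf F{:}B\}}{\mathcal G\{\mathsf F{:}A\to B\}}\to_R$$

$$\frac{\mathcal G\{[\mathcal N,\mathsf T{:}A]\}}{\mathcal G\{\mathsf T{:}\Box A,[\mathcal N]\}}\ \Box_L\qquad\frac{\mathcal G\{[\mathsf F{:}A]\}}{\mathcal G\{\mathsf F{:}\Box A\}}\ \Box_R\qquad\frac{}{\mathcal G\{\mathsf F{:}\Box A\}}\ \mathsf{bd}\qquad\frac{\mathcal N}{[\mathcal N]}\ \mathsf{nec}$$

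$$\frac{\mathcal N^\circ,\mathsf F{:}A}{\mathcal N,\mathsf F{:}{\bigcirc}A}\ \bigcirc\qquad\qquad\frac{\mathsf T{:}B_1,\dots,\mathsf T{:}B_k,\mathsf F{:}A}{\mathsf T{:}{\boxplus}B_1,\dots,\mathsf T{:}{\boxplus}B_k,\mathsf F{:}{\boxplus}A}\ \boxplus$$

**Theorem 3.2** (Soundness and completeness)**.** *A sequent $\mathcal N$ of depth at most $d$ is derivable in $\mathcal R_d$ iff $\iota(\mathcal N)\in\mathsf L_d$.*

*Proof.* Every rule preserves validity. For $\mathsf{bd}$, a world reached by $d$ steps of $R$ has no $R$-successor. For $\bigcirc$, induction on depth using (fc) and the conditions on $U$ shows that if $\mathcal N$ is refuted at $x$ and $xSx'$, then $\mathcal N^\circ$ is refuted at $x'$. Apply this to an $x'$ falsifying $A$. The other rules are standard.

For completeness, let $\mathcal N$ be underivable and consider only sequents over its subformulae. Call a sequent *saturated* if in every component:

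- $\mathsf T{:}A\to B$ is accompanied by $\mathsf F{:}A$ or $\mathsf T{:}B$;
- $\mathsf F{:}A\to B$ is accompanied by $\mathsf T{:}A$ and $\mathsf F{:}B$;
- if $\mathsf T{:}\Box A$ is present, every child contains $\mathsf T{:}A$;
- if $\mathsf F{:}\Box A$ is present, some child contains $\mathsf F{:}A$.

Every underivable sequent extends to a saturated underivable one. Indeed, repair each violation by applying $\mathsf C$ and the relevant rule backwards, choosing an underivable premiss. By $\mathsf{bd}$, no child is ever required at depth $d+1$. Each component acquires finitely many formulae and children, so the process stops.

Take as worlds the saturated underivable sequents of depth at most $d$. Their children are again worlds, by $\mathsf{nec}$ and $\mathsf W$. Let $p$ be true at $\mathcal M$ iff $\mathsf T{:}p\in\mathcal M$, and put

$$\begin{aligned}\mathcal M\,R\,\mathcal M'&\iff[\mathcal M']\in\mathcal M,\\ \mathcal M\,S\,\mathcal M'&\iff\mathcal M^\circ\preceq\mathcal M',\\ \mathcal M\,U\,\mathcal M'&\iff\mathsf T{:}B\in\mathcal M'\text{ whenever }\mathsf T{:}{\boxplus}B\in\mathcal M.\end{aligned}$$

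The depth bound gives $R^{d+1}=\varnothing$, the definition of $\preceq$ gives (fc), and the definition of $\mathcal M^\circ$ gives both conditions on $U$.

By induction on $B$, the formula $B$ is true at $\mathcal M$ if $\mathsf T{:}B\in\mathcal M$ and false if $\mathsf F{:}B\in\mathcal M$. All but two cases follow from underivability, saturation and the definitions. If $\mathsf F{:}{\bigcirc}C\in\mathcal M$, then $\mathcal M^\circ,\mathsf F{:}C$ is underivable, and saturating it gives an $S$-successor containing $\mathsf F{:}C$. If $\mathsf F{:}{\boxplus}C\in\mathcal M$, the rules $\boxplus$ and $\mathsf W$ similarly give a $U$-successor containing $\mathsf F{:}C$.

Thus every world refutes itself, and any world extending $\mathcal N$ refutes $\mathcal N$. ∎

Since cut preserves validity, it is admissible in $\mathcal R_d$. Passing to reducts makes $\mathcal R_d$ an effective calculus with the subformula property. The proof of Lemma 2.5 covers all rules except $\mathsf{nec}$, $\bigcirc$ and $\boxplus$. For these, the reduced premiss is computable in polynomial time from the reduced conclusion and the principal formula, if any.

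## 4 Queues, Clauses, Complexity

### 4.1 Queue Machines

Fix finitely many relation symbols. A *fact* is an expression $D(i_1,\dots,i_k)$ whose *entries* $i_j$ are positive integers.

**Definition 4.1.** A *machine* $M$ has a finite alphabet $\Sigma\ni0$, a finite set $Q$ of states with initial state $q_0$, and finitely many registers. For $q\in Q$ and $\sigma\in\Sigma$ it specifies a letter $o(q,\sigma)$, a family $\Delta(q,\sigma)$ of subsets of $Q$, and a set $\mathrm{inc}(q)$ of registers. A state may also *test* a relation symbol.

A configuration with *queue length* $N$ is a triple $(q,\sigma_1\cdots\sigma_N,\bar\imath)$, where $\bar\imath$ lists the register values. It *reads* $\sigma_1$ and *writes* $o(q,\sigma_1)$. For $q'\in Q$, its $q'$-*successor* has state $q'$ and queue $\sigma_2\cdots\sigma_N\,o(q,\sigma_1)$, and the registers in $\mathrm{inc}(q)$ are increased by one.

Given a set $I$ of facts, the *accepting* configurations form the least set that contains a configuration whenever

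- $q$ tests a $k$-ary symbol $D$ and $D(i_1,\dots,i_k)\in I$, or
- for some $P\in\Delta(q,\sigma_1)$, all $q'$-successors with $q'\in P$ are accepting.

$M$ *accepts* $I$ with queue length $N$ if the initial configuration $(q_0,0^N,1,\dots,1)$ is accepting.

**Lemma 4.2.** *Let $\mathcal K$ be a family of finite sets of facts, where membership of a set with entries at most $m$ is decidable in time $\exp_{d+1}(O(m))$. There are a machine $M$ and an integer $c\geq1$ with the following property. Whenever $m\geq1$, the entries of $I$ are at most $m$, and $N\ge\exp_d(cm)$, the machine $M$ accepts $I$ with queue length $N$ iff some subset of $I$ belongs to $\mathcal K$.*

*Proof.* Consider first an alternating one-tape Turing machine equipped with registers and tests. It existentially writes a finite set $I'$ of facts and then universally makes two checks. In the first, it universally selects a fact of $I'$, increments the registers to its entries and tests it. In the second, it runs the alternating simulation of the decision procedure for $\mathcal K$ on $I'$.

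It can accept only if $I'\subseteq I$ and $I'\in\mathcal K$. Conversely, such an $I'$ has size $m^{O(1)}$ and yields an accepting computation in space $\exp_d(O(m))$, since $d\ge1$.

The machine $M$ keeps this tape in its queue. It first writes an end marker. It then simulates each step by rotating the queue, marking the head position and holding a bounded number of letters in its state. It rejects if the tape is exhausted. The families $\{\{q'\},\{q''\}\}$, $\{\{q',q''\}\}$, $\{\varnothing\}$ and $\varnothing$ express existential choice, universal choice, acceptance and rejection. Choose $c$ large enough to cover the space bound. ∎

Fix such $M$ and $c$, and let $b=2^c$. Enlarge $\Sigma$ to contain the digits $0,\dots,b-1$ and a marker $\#$. The *counter* is the following deterministic queue machine, whose states are disjoint from $Q$. It starts in $\mathsf{begin}$ with queue $0^N$. In all unlisted cases it writes $0$ and enters $\mathsf{done}$.

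| state | reads | writes | next state |
|---|---|---|---|
| $\mathsf{begin}$ | any letter | $\#$ | $\mathsf{carry}$ |
| $\mathsf{carry}$ | $b-1$ | $0$ | $\mathsf{carry}$ |
| $\mathsf{carry}$ | digit $j<b-1$ | $j+1$ | $\mathsf{copy}$ |
| $\mathsf{carry}$ | $\#$ | $\#$ | $\mathsf{ring}$ |
| $\mathsf{copy}$ | digit $j$ | $j$ | $\mathsf{copy}$ |
| $\mathsf{copy}$ | $\#$ | $\#$ | $\mathsf{carry}$ |

At time $1+jN$, for $0\le j<b^{N-1}$, the counter is in $\mathsf{carry}$. Its queue then holds $j$ in base $b$, least significant digit first, followed by $\#$. Hence it is in $\mathsf{ring}$ exactly at time $g(N)=Nb^{N-1}+1$. It is in one of the *waiting* states $\mathsf{begin},\mathsf{carry},\mathsf{copy}$ exactly at the earlier times.

Given $m\geq1$, put

$$N_0=m+1,\qquad N_{k+1}=g(N_k).$$

Since $N_1\ge2^{cm}$ and $g(N)\ge2^N$ for $N\geq2$, we have $N_d\ge\exp_d(cm)$.

### 4.2 Keeping a Queue in a Tree

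We arrange worlds in levels $0,\dots,d$, where a world of level $k$ operates a queue of length $N_k$. A world of level $k+1$ writes a letter by creating a child that remembers it. The child runs the counter on its own queue and reports the letter when it rings, exactly $N_{k+1}$ steps later. A further child reports $0$ during the first $N_{k+1}$ steps.

For a set $I$ of facts with entries at most $m$, Figure 2 defines a set $\Pi(m,I)$ of clauses, each assigned to certain levels. States are used as atoms. The atoms $\mathsf{in}_\sigma$ and $\mathsf{out}_\sigma$ say that $\sigma$ is being written and read, respectively. We call (M4) and (M5) *branching* clauses, regarding (M5) as having $P=\varnothing$.

Figure 2: The clauses $\Pi(m,I)$. Here $\sigma\in\Sigma$, and all indices in parentheses lie in $\{1,\dots,m\}$.

*Level $0$:*

- (Q1) $\mathsf{start}\to\mathsf{out}_0$ and $\mathsf{start}\to\mathsf{cell}_0(i)$.
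- (Q2) $\mathsf{in}_\sigma\to{\bigcirc}\mathsf{cell}_\sigma(m)$, $\ \mathsf{cell}_\sigma(i+1)\to{\bigcirc}\mathsf{cell}_\sigma(i)$ and $\mathsf{cell}_\sigma(1)\to{\bigcirc}\mathsf{out}_\sigma$.

*Levels $1,\dots,d$:*

- (Q3) $\mathsf{start}\to\Diamond(\mathsf{start}\wedge\mathsf{eldest})$, and $\Diamond(\mathsf{eldest}\wedge q)\to\mathsf{out}_0$ for waiting $q$.
- (Q4) $\mathsf{in}_\sigma\to\Diamond(\mathsf{start}\wedge\mathsf{mem}_\sigma)$ and $\Diamond(\mathsf{mem}_\sigma\wedge\mathsf{ring})\to\mathsf{out}_\sigma$.

*Levels $0,\dots,d-1$:*

- (C1) $\mathsf{eldest}\to{\bigcirc}\mathsf{eldest}$ and $\mathsf{mem}_\sigma\to{\bigcirc}\mathsf{mem}_\sigma$.
- (C2) $\mathsf{start}\to\mathsf{begin}$. Also $q\wedge\mathsf{out}_\sigma\to\mathsf{in}_\tau$ and $q\wedge\mathsf{out}_\sigma\to{\bigcirc}q'$, if the counter in state $q$ reading $\sigma$ writes $\tau$ and enters $q'$.

*Level $d$, for $q\in Q$ and registers $j$:*

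- (M1) $\mathsf{start}\to q_0$ and $\mathsf{start}\to\mathsf{reg}_j(1)$.
- (M2) $q\wedge\mathsf{out}_\sigma\to\mathsf{in}_{o(q,\sigma)}$.
- (M3) $q\wedge\mathsf{reg}_j(i)\to{\bigcirc}\mathsf{reg}_j(i+1)$ if $j\in\mathrm{inc}(q)$, and $q\wedge\mathsf{reg}_j(i)\to{\bigcirc}\mathsf{reg}_j(i)$ if $j\notin\mathrm{inc}(q)$.
- (M4) $q\wedge\mathsf{out}_\sigma\to\bigvee_{q'\in P}\neg{\bigcirc}\neg q'$ for $P\in\Delta(q,\sigma)$.
- (M5) $q\wedge\mathsf{reg}_1(i_1)\wedge\dots\wedge\mathsf{reg}_k(i_k)\to\bot$ if $q$ tests $D$ and $D(i_1,\dots,i_k)\in I$.

**Definition 4.3.** A *layered model* of $\Pi(m,I)$ is a Kripke model for $\Box,\bigcirc$ on $W_0\sqcup\dots\sqcup W_d$ such that:

- $R$ leads from each $W_{k+1}$ to $W_k$, $S$ stays within layers, and (fc) holds;
- the clauses of level $k$ hold throughout $W_k$;
- $\mathsf{start}$ holds somewhere in $W_d$.

**Lemma 4.4** (Delay)**.** *Let $x_0Sx_1S\cdots Sx_t$ be a path in the layer $W_k$ of a layered model.*

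1. *If $\mathsf{start}$ holds at $x_0$ and $t<N_k$, then $\mathsf{out}_0$ holds at $x_t$.*
2. *If $\mathsf{in}_\sigma$ holds at $x_0$ and $t=N_k$, then $\mathsf{out}_\sigma$ holds at $x_t$.*
3. *If $k<d$ and $\mathsf{start}$ holds at $x_0$, then $x_t$ satisfies the state at time $t$ of the counter with queue length $N_k$.*

*Proof.* We use induction on $k$. For $k=0$, items 1 and 2 follow from (Q1) and (Q2).

Items 1 and 2 imply item 3 at the same level. To see this, show by induction on $t$ that $x_t$ satisfies the correct state, together with $\mathsf{out}_\sigma$ and $\mathsf{in}_\tau$ for the letters read and written at time $t$. The state is given by (C2). The letter read is $0$ if $t<N_k$, and otherwise it is the letter written at time $t-N_k$. So item 1 or 2 gives $\mathsf{out}_\sigma$, and (C2) gives $\mathsf{in}_\tau$.

Now take a path in $W_{k+1}$ as in item 1 or 2. By (Q3) or (Q4), $x_0$ has an $R$-successor $y_0$ satisfying $\mathsf{start}$ and, respectively, $\mathsf{eldest}$ or $\mathsf{mem}_\sigma$. By (fc) there is a path $y_0S\cdots Sy_t$ with $x_iRy_i$ for all $i$. By (C1), $\mathsf{eldest}$ or $\mathsf{mem}_\sigma$ persists to $y_t$. By item 3 for $k$, the world $y_t$ satisfies a waiting state if $t<N_{k+1}$, and $\mathsf{ring}$ if $t=N_{k+1}$. The second clause of (Q3) or (Q4) gives the claim. ∎

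**Proposition 4.5.** *$\Pi(m,I)$ has a layered model iff $M$ does not accept $I$ with queue length $N_d$.*

*Proof.* Suppose that there is a layered model and that $M$ accepts. The *rank* of an accepting configuration is the finite stage at which it enters the least set of Definition 4.1. We construct a path $x_0Sx_1S\cdots$ in $W_d$ and a run $C_0,C_1,\ldots$ of accepting configurations of decreasing rank, which is absurd. We maintain that $x_t$ satisfies the state of $C_t$, and satisfies $\mathsf{reg}_j(i)$ whenever register $j$ has value $i\le m$ in $C_t$.

By (M1) we can begin with the initial configuration and a world satisfying $\mathsf{start}$. Suppose that $x_t$ and $C_t$ have been reached. The argument for item 3 of Lemma 4.4, using (M2), shows that $x_t$ satisfies $\mathsf{out}_\sigma$ for the letter $\sigma$ read by $C_t$. By (M5), $C_t$ does not accept through a test. So for some $P\in\Delta(q,\sigma)$, where $q$ is its state, all its $q'$-successors with $q'\in P$ have smaller rank. Clause (M4) supplies $q'\in P$ and an $S$-successor $x_{t+1}$ satisfying $q'$. Let $C_{t+1}$ be the $q'$-successor. Clause (M3) maintains the condition on registers.

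Conversely, suppose that $M$ does not accept. Let $W_d$ consist of the finite runs $\rho=C_0\cdots C_t$ of non-accepting configurations that begin with the initial one. Put $t_d=0$. For $k<d$, let $W_k$ consist of the tuples

$$(\rho,t_{d-1},\dots,t_k)\quad\text{with}\quad0\le t_{d-1}\le\dots\le t_k\le t.$$

A world of $W_k$ has *birth time* $t_k$ and *age* $t-t_k$. The relation $R$ appends a birth time. The relation $S$ extends $\rho$ by one configuration and keeps all birth times. Clearly (fc) holds.

Assign to $\rho\in W_d$ the configuration $C_t$. Assign to a world of age $a$ in $W_k$, for $k<d$, the configuration at time $a$ of the counter with queue length $N_k$. Define the valuation as follows.

- The state atoms and the atoms $\mathsf{out}$, $\mathsf{in}$, $\mathsf{reg}$ describe the assigned configuration exactly.
- At level $0$, $\mathsf{cell}_\sigma(i)$ holds iff letter number $i+1$ of its queue is $\sigma$.
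- $\mathsf{start}$ holds iff the age is $0$.
- At level $k<d$, $\mathsf{eldest}$ holds iff $t_k=t_{k+1}$.
- At level $k<d$, $\mathsf{mem}_\sigma$ holds iff the parent writes $\sigma$ at time $t_k$, that is, when $\rho$ is cut off after $C_{t_k}$.

The first clauses of (Q3) and (Q4) are witnessed by the child with birth time $t$. An eldest child in a waiting state has the same age as its parent, and this age is less than $N_{k+1}$, so the parent reads $0$. A child in state $\mathsf{ring}$ has age $N_{k+1}$, so the parent reads the letter that the child remembers. Clauses (M4) and (M5) hold because $C_t$ is not accepting. The remaining clauses restate the definitions. ∎

**Theorem 4.6** (Complexity)**.** *$\mathsf L_d$ is $(d+1)$-EXPTIME-complete under polynomial-time reductions.*

*Proof.* Membership follows from Section 3 and Proposition 2.6.

Let $X$ be a set of words decidable in time $\exp_{d+1}(p(|w|))$, where $p$ is a polynomial with $p(n)>n$. Represent $w=w_1\cdots w_n$ by

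$$I_w=\{D_{w_i}(i):1\le i\le n\}\cup\{E(n+1,p(n))\}.$$

Lemma 4.2 applies to $\mathcal K=\{I_w:w\in X\}$, and $I_v\subseteq I_w$ only if $v=w$. By Proposition 4.5, $w\in X$ iff $\Pi(p(n),I_w)$ has no layered model. Let $\Pi_k$ be its clauses of level $k$, and put

$$\chi=\bigwedge_{k\le d}\Box^{d-k}\bigwedge\Pi_k,\qquad\varphi_w=\mathsf{start}\wedge\chi\wedge\boxplus\chi.$$

This formula is computable in polynomial time. A layered model, with $U$ the transitive closure of $S$, is based on an $\mathsf L_d$-frame and satisfies $\varphi_w$ at some world.

Conversely, let $\varphi_w$ hold at $x$ in a model on an $\mathsf L_d$-frame. Let $W_k$ be a copy of the set of worlds reachable from $x$ by a possibly empty $S$-path followed by $d-k$ steps of $R$. Since $U$ contains the transitive closure of $S$, the clauses $\Pi_k$ hold at these worlds. Keep $R$ from $W_{k+1}$ to $W_k$, and keep $S$ within layers. Worlds in $W_{k+1}$ retain all their $R$-successors, and worlds in $W_d$ retain all their $S$-successors. Deleting $S$-edges preserves formulae ${\bigcirc}p$. Hence (fc) and the clauses still hold, and we have a layered model.

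Thus $w\in X$ iff $\neg\varphi_w\in\mathsf L_d$. ∎

## 5 Calculi from Decision Procedures

Fix any logic $L\in\mathsf E_{d+1}$. We construct a schematic calculus of depth $d$ for it. Read backwards from $\mathsf F{:}A$, its rules first arrange subformulae of $A$ in a list. The list entries then serve as the indices $1,\dots,m$ of Figure 2.

A repeated entry would confuse two indices, and a schematic rule cannot check that two formulae differ. We therefore branch: one premiss treats them as equal and the other as different. For soundness we follow the correct branch. For completeness we show that a false equality either yields a visible inconsistency or replaces $A$ by a substitution instance.

### 5.1 Listings

Take a $(k+1)$-ary relation symbol $D_f$ for each $k$-ary connective $f$. A finite set $I$ of facts is *well-formed* if no two facts have the same first entry, and the relation leading from the first entry of each fact to its other entries is acyclic. It then defines formulae

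$$U_i=\begin{cases}f(U_{i_1},\dots,U_{i_k})&\text{if }D_f(i,i_1,\dots,i_k)\in I,\\p_i&\text{if no fact has first entry }i.\end{cases}$$

Let $\mathcal K_L$ contain the sets that are not well-formed, and the well-formed sets with $U_1\in L$. If all entries are at most $m$, then $U_1$ has at most $m$ distinct subformulae. So Lemma 4.2 applies to $\mathcal K_L$. For the rest of this section, $\Pi$ refers to the resulting machine. By Proposition 4.5,

$$\Pi(m,I)\text{ has a layered model}\iff\text{no subset of }I\text{ belongs to }\mathcal K_L.\tag{1}$$

**Definition 5.1.** A *listing* $\lambda$ of $A$ consists of distinct subformulae $A_1=A,A_2,\dots,A_m$ and a partial map $\nu$ from $\mathrm{Sub}(A)$ to $\{1,\dots,m\}$ with $\nu(A_i)=i$. It is *total* if $\nu$ is total, and *faithful* if $\nu$ is defined only on the $A_i$. The set $I_\lambda$ consists of the facts $D_f(\nu(B),\nu(B_1),\dots,\nu(B_k))$ for which $B=f(B_1,\dots,B_k)$ and all these values are defined.

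**Lemma 5.2.** *If $A\in L$ and $\lambda$ is total, then $\Pi(m,I_\lambda)$ has no layered model. If $A\notin L$ and $\lambda$ is faithful, then it has one.*

*Proof.* We use (1). In the first case we show $I_\lambda\in\mathcal K_L$, and may assume that $I_\lambda$ is well-formed. Let $\theta(p)=U_{\nu(p)}$ for the variables $p$ of $A$. Induction gives $\theta(B)=U_{\nu(B)}$ for all $B\in\mathrm{Sub}(A)$. Hence $U_1=\theta(A)\in L$.

In the second case each fact expresses a true identity $A_i=f(A_{i_1},\dots,A_{i_k})$. As the entries of the list are distinct, every subset of $I_\lambda$ is well-formed. The substitution $p_i\mapsto A_i$ sends the formula $U_1$ of such a subset to $A$. Hence $U_1\notin L$. ∎

### 5.2 The Rules

Besides $\mathsf F$, we use three disjoint finite groups of signs:

- *data signs* $\mathsf{first},\mathsf{last},\mathsf{from},\mathsf{to},\mathsf{alias},\mathsf{entry}$;
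- *control signs* $\mathsf{idle},\mathsf{cand},\mathsf{ptr},\mathsf{end},\mathsf{phase}^0,\mathsf{phase}^1$;
- *atom signs* $p^0,p^1$, where $p$ is an atom of Figure 2 with any parenthesised index dropped.

We abbreviate

$$\begin{gathered}\mathrm{succ}(x,y)=[\mathsf{from}{:}x,\mathsf{to}{:}y],\qquad\mathrm{name}(y,x)=[\mathsf{alias}{:}y,\mathsf{entry}{:}x],\\ \mathrm{scan}(y,x,z)=\mathsf{cand}{:}y,\ \mathsf{ptr}{:}x,\ \mathsf{end}{:}z.\end{gathered}$$

The last expression says that $y$ is being compared with the entry $x$ of a list ending in $z$. The *listing rules* are given in Figure 3.

Figure 3: The listing rules. Only data signs are permitted in contexts. Each $\mathsf{first}$, $\mathrm{succ}$ or $\mathrm{name}$ item of a conclusion is also present in all its premisses. There is a rule $\mathsf{pick}$ for each connective $f$ and argument position $j$.

$$\frac{\mathsf{first}{:}a,\ \mathrm{name}(a,a),\ \mathsf{idle}{:}a}{\mathsf F{:}a}\ \mathsf{open}\qquad\frac{\mathrm{scan}(y_j,a,z)}{\mathsf{idle}{:}z,\ \mathsf{first}{:}a,\ \mathrm{name}(f(y_1,\dots,y_k),x)}\ \mathsf{pick}$$

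$$\frac{\mathsf{idle}{:}z,\ \mathrm{name}(y,x)\qquad\qquad\mathrm{scan}(y,x',z)}{\mathrm{scan}(y,x,z),\ \mathrm{succ}(x,x')}\ \mathsf{move}$$

$$\frac{\mathsf{idle}{:}z,\ \mathrm{name}(y,z)\qquad\qquad\mathsf{idle}{:}y,\ \mathrm{succ}(z,y),\ \mathrm{name}(y,y)}{\mathrm{scan}(y,z,z)}\ \mathsf{append}$$

$$\frac{\mathsf{last}{:}z,\ \mathsf{phase}^0{:}a,\ \mathsf{start}^0{:}a}{\mathsf{idle}{:}z,\ \mathsf{first}{:}a}\ \mathsf{launch}$$

A listing $\lambda$ is recorded by the sequent $\mathcal D_\lambda$ consisting of $\mathsf{first}{:}A$, all $\mathrm{succ}(A_i,A_{i+1})$, and all $\mathrm{name}(B,A_{\nu(B)})$. For $e\in\{0,1\}$, put $\bar e=1-e$ and

$$\mathcal E^e_\lambda=\mathcal D_\lambda,\ \mathsf{last}{:}A_m,\ \mathsf{phase}^e{:}A.$$

An indexed atom $p(i)$ is represented by $p^e{:}A_i$, and an unindexed atom $p$ by $p^e{:}A$. For an atom or conjunction of atoms $\alpha$, write $\alpha^e$ for the corresponding signed formulae. *In phase $e$*, we represent

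$$\alpha\text{ by }\alpha^e,\qquad\Diamond\alpha\text{ by a child containing }\alpha^e,\qquad{\bigcirc}p\text{ by }p^{\bar e}.$$

Figure 2 consists of finitely many families of clauses, in each of which only the indices vary. The set of families does not depend on $m$ or $I$. We introduce one *clause rule* for each family and each $e$. The trunk of its conclusion contains $\mathsf{first}{:}a$, $\mathsf{last}{:}z$, $\mathsf{phase}^e{:}a$ and a *guard*. Indices are replaced by variables as follows.

| indices | variables | guard |
|---|---|---|
| none, or $1$ | $a$ | none |
| $m$ | $z$ | none |
| $i$ | $x$ | $\mathrm{name}(y,x)$ |
| $i,\ i+1$ | $x,x'$ | $\mathrm{succ}(x,x')$ |
| entries of a $D_f$-fact in (M5) | $x_0,\dots,x_k$ | $\mathrm{name}(f(y_1,\dots,y_k),x_0)$ and all $\mathrm{name}(y_j,x_j)$ |

By construction, the ways of matching these items with members of $\mathcal E^e_\lambda$ give exactly the clauses of the family in $\Pi(m,I_\lambda)$. The rest of the rule depends on the kind of clause.

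- **Non-branching clauses of level $k$.** The conclusion has a node $v$ of depth $d-k$ at which the antecedent is represented. If $k<d$, this node ends a path of brackets separate from the guard. The only premiss is the conclusion with a representation of the consequent added at $v$. All signs are permitted in contexts.
- **Branching clauses $\alpha\to\bigvee_{q'\in P}\neg{\bigcirc}\neg q'$.** The trunk of the conclusion contains $\alpha^e$. For each $q'\in P$ there is a premiss in which $\mathsf{phase}^e{:}a,\alpha^e$ is replaced by $\mathsf{phase}^{\bar e}{:}a,\ (q')^{\bar e}{:}a$. Only data signs and atom signs with superscript $\bar e$ are permitted in contexts.

The last restriction forces all information about the present moment to be discarded before time advances. Let $\mathcal S_L$ consist of $\mathsf W$, $\mathsf C$, the listing rules and the clause rules. In each of them, every formula of a premiss is a subformula of a formula of the conclusion. So $\mathcal S_L$ is a schematic calculus of depth $d$.

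### 5.3 Soundness and Completeness

In phase $e$, for a sequent $\mathcal N$ using only atom signs, let $\mathcal N^-$ result from deleting all signed formulae with superscript $e$.

**Lemma 5.3** (Soundness)**.** *If $A\notin L$, then $\mathsf F{:}A$ is not derivable in $\mathcal S_L$.*

*Proof.* For each faithful listing $\lambda$ of $A$, fix a layered model of $\Pi(m,I_\lambda)$ by Lemma 5.2. Call $\mathcal N$ *$e$-true* at a world $w$ if each of its members is one of the following:

- $p^e$, for an atom $p$ true at $w$;
- $p^{\bar e}$, for an atom $p$ with ${\bigcirc}p$ true at $w$;
- $[\mathcal N']$, with $\mathcal N'$ being $e$-true at an $R$-successor of $w$.

Induction on depth using (fc) gives

$$\text{if }\mathcal N\text{ is }e\text{-true at }w\text{ and }wSw',\text{ then }\mathcal N^-\text{ is }\bar e\text{-true at }w'.\tag{2}$$

Call a sequent *safe* if it is $\preceq$ one of the following, for some faithful $\lambda$:

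- (S0) $\mathsf F{:}A$;
- (S1) $\mathcal D_\lambda,\ \mathsf{idle}{:}A_m$;
- (S2) $\mathcal D_\lambda,\ \mathrm{scan}(B,A_i,A_m)$, where $B\in\mathrm{Sub}(A)\setminus\{A_1,\dots,A_{i-1}\}$;
- (S3) $\mathcal E^e_\lambda,\ \mathcal N$, where $\mathcal N$ is $e$-true at some $w\in W_d$ in the model for $\lambda$.

We show that every inference with a safe conclusion has a safe premiss. Then no safe sequent is derivable. For $\mathsf W$ and $\mathsf C$ the claim is immediate. For the other rules, the sign $\mathsf F$ or the control signs in the conclusion determine which of the four forms applies.

*Listing rules.* For $\mathsf{open}$, the context is empty and the premiss has form (S1). For the other listing rules, the contexts contain only data signs, so the part of the conclusion outside the control formulae is $\preceq\mathcal D_\lambda$.

The rule $\mathsf{pick}$ leads from (S1) to (S2) with $i=1$. In $\mathsf{move}$ we have $y=B$, $x=A_i$ and $x'=A_{i+1}$, because the entries are distinct. The left premiss is safe if $B=A_i$, and the right one is safe otherwise. In $\mathsf{append}$ we have $i=m$. If $B=A_m$, the left premiss is safe. Otherwise $B$ is not in the list, and the right premiss is safe for the faithful listing extended by $B$. Finally, $\mathsf{launch}$ leads to (S3), since $\mathsf{start}$ holds somewhere in $W_d$.

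*Clause rules.* The conclusion is $\preceq\mathcal E^e_\lambda,\mathcal N$ as in (S3). Its data items and guard match members of $\mathcal E^e_\lambda$, so the inference corresponds to a clause of $\Pi(m,I_\lambda)$.

Suppose that the clause is non-branching and of level $k$. The node $v$ or one of its children contains an atom sign, so $v$ is mapped to a component of $\mathcal N$ of depth $d-k$. That component is $e$-true at a world of $W_k$ witnessing the $e$-truth of $\mathcal N$. The antecedent of the clause holds at this world, and hence so does the consequent. Adding its representation keeps $\mathcal N$ $e$-true, so the premiss is safe.

If the clause is branching, its antecedent holds at $w$. Hence some $q'\in P$ holds at an $S$-successor $w'$ of $w$. By the context restriction, the premiss for $q'$ is $\preceq\mathcal E^{\bar e}_\lambda,\ (q')^{\bar e},\ \mathcal N^-$. It is safe by (2). ∎

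**Lemma 5.4** (Completeness)**.** *If $A\in L$, then $\mathsf F{:}A$ is derivable in $\mathcal S_L$.*

*Proof.* Suppose not. By $\mathsf{open}$, the sequent $\mathcal D_\lambda,\mathsf{idle}{:}A_m$ is underivable for the faithful listing with the single entry $A$.

Given any non-total listing with this property, choose a formula $B$ outside the domain of $\nu$ that is an immediate subformula of a member of that domain. Apply $\mathsf{pick}$ backwards to select $B$. Then apply $\mathsf{move}$ along the list and $\mathsf{append}$ at its end, always following an underivable premiss and stopping when $\mathsf{idle}$ reappears. We obtain a listing with the same property whose domain also contains $B$.

Repeating this gives a total listing $\lambda$. By $\mathsf{launch}$, the sequent $\mathcal E^0_\lambda,\mathsf{start}^0{:}A$ is underivable. We now build a layered model of $\Pi(m,I_\lambda)$, contradicting Lemma 5.2.

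Call $\mathcal N$ *$e$-good* if it has depth at most $d$, all its signed formulae represent atoms, and $\mathcal E^e_\lambda,\mathcal N$ is underivable. Call it *closed* if, whenever the antecedent of a non-branching clause of level $k$ is represented in phase $e$ at a component of depth $d-k$, so is the consequent.

Every $e$-good sequent extends to a closed one by backward applications of the non-branching rules. This process stops, because the depth is bounded and each component receives finitely many formulae and at most one new child per clause.

Let $W_k$ consist of the pairs $(e,\mathcal M)$ where $\mathcal M$ is the subtree at a component of depth $d-k$ in a closed $e$-good sequent. Let $p$ be true at $(e,\mathcal M)$ iff $p^e\in\mathcal M$. The edges, between consecutive layers and within layers respectively, are

$$(e,\mathcal M)\,R\,(e,\mathcal M')\ \text{ for }[\mathcal M']\in\mathcal M,\qquad(e,\mathcal M)\,S\,(\bar e,\mathcal M')\ \text{ for }\mathcal M^-\preceq\mathcal M'.$$

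The definition of $\preceq$ gives (fc), and a closed extension of $\mathsf{start}^0{:}A$ gives a world of $W_d$ satisfying $\mathsf{start}$. Closedness makes the non-branching clauses true. For consequents ${\bigcirc}p$, note that $p^{\bar e}\in\mathcal M$ survives in $\mathcal M^-$ and so makes $p$ true at every $S$-successor.

Finally, let the antecedent $\alpha$ of a branching clause hold at $(e,\mathcal N)\in W_d$. By Lemma 2.2, the sequent $\mathcal E^e_\lambda,\alpha^e,\mathcal N^-$ is underivable. After duplicating guard components if necessary, it is a conclusion of the corresponding rule. Some premiss is therefore underivable, so $(q')^{\bar e},\mathcal N^-$ is $\bar e$-good for some $q'\in P$. A closed extension gives an $S$-successor satisfying $q'$. Thus the branching clauses hold as well. ∎

## 6 The Hierarchy

**Theorem 6.1** (Characterisation)**.** *Let $d\ge1$, and let $L$ be a substitution-closed set of formulae over finitely many connectives. With finitely many signs allowed, the following are equivalent.*

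1. *$L$ has a schematic calculus of depth $d$.*
2. *$L$ has an effective calculus of depth $d$ with the subformula property.*
3. *$L\in\mathsf E_{d+1}$.*

*Proof.* Lemma 2.5 gives $1\Rightarrow2$, Proposition 2.6 gives $2\Rightarrow3$, and Lemmas 5.3 and 5.4 give $3\Rightarrow1$. ∎

**Corollary 6.2.**

1. *A logic has a schematic calculus of some finite depth iff it is decidable in elementary time.*
2. *Let $L$ be a finitely axiomatisable normal modal logic in which each non-theorem with $n$ subformulae fails on an $L$-frame with $2^{O(n)}$ worlds. Then $L$ has a schematic calculus of depth $1$.*

*Proof.* The elementary logics form the union of the classes $\mathsf E_k$, which gives item 1. For item 2, enumerating the models of this size and checking the axioms on their frames takes time $2^{2^{O(n)}}$. ∎

For instance, $\mathsf K\times\mathsf K$ is not elementary [GJL15], so it has no effective calculus of bounded depth with the subformula property. In the other direction, a proof that a logic as in item 2 needs depth greater than $1$ must use further restrictions, such as a fixed formula interpretation.

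**Theorem 6.3** (Strictness)**.** *Let $d\ge1$. The logic $\mathsf L_d$ has a two-sided cut-free calculus of depth $d$ that is sound and complete under the standard formula interpretation. If it has an effective calculus of depth $k$ with a pool computable in time $\exp_j(|A|^{O(1)})$, then $k+j\ge d$.*

*Proof.* The first claim is Theorem 3.2. For the second, Proposition 2.6 places $\mathsf L_d$ in $(k+j+1)$-EXPTIME. Theorem 4.6 and the time hierarchy theorem give $k+j\geq d$. ∎

With $j=0$, no smaller depth suffices, even with a polynomial-time computable stock of cut formulae. In particular, $\mathsf L_1$ has a cut-free grafted hypersequent calculus but no effective sequent calculus with a modified subformula property of the kind that Takano [Tak01] found for $\mathsf{K5}$.

If auxiliary signs are allowed and finite axiomatisability is not required, a single modality suffices.

**Proposition 6.4.** *For every $d\ge1$, some normal unimodal logic determined by finite frames has a schematic calculus of depth $d$, but no effective calculus of smaller depth with a polynomial-time computable pool.*

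*Proof.* By the time hierarchy theorem, there is a set $X$ of positive integers such that $k\in X$ is decidable in time $\exp_{d+1}(O(k))$ but not in time $\exp_d(k^{O(1)})$. For $k\ge2$, let $\mathfrak F_k$ have a root that sees a dead end and the first point of an intransitive chain of $k$ points ending in another dead end. Let $L$ be the logic of those $\mathfrak F_k$ for which $k$ is odd or $k/2\notin X$.

Among the points of all the frames $\mathfrak F_j$, the formula $\Diamond\Box\bot\wedge\Diamond^{2k}\top\wedge\Box^{2k+1}\bot$ holds only at the root of $\mathfrak F_{2k}$. Its negation is therefore in $L$ iff $k\in X$. Hence $L$ is not in $d$-EXPTIME.

A formula with $n$ subformulae has modal depth less than $n$. If it fails on some $\mathfrak F_k$ with $k>n+2$, it also fails on $\mathfrak F_{k'}$ for the odd $k'\in\{n+1,n+2\}$. It thus suffices to check the admitted frames with $k\le n+2$, so $L\in\mathsf E_{d+1}$. Apply Theorem 6.1 and Proposition 2.6. ∎

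## 7 Conclusion

For signed calculi with weakening and contraction, trunk depth measures computation time: a trunk of depth $t$ captures exactly the logics in $\mathsf E_{t+2}$. Finite schematic rules already attain everything that arbitrary effective rules can attain with the subformula property. The logics $\mathsf L_d$ separate consecutive depths using ordinary two-sided calculi.

**Future work.** Our characterisation does not cover depth $0$, since the list of subformulae is stored in the children of the trunk. We do not know whether every logic decidable in time $2^{O(n)}$ has a schematic calculus of depth $0$. We also leave open whether the logics of Theorem 6.3 can be chosen unimodal and finitely axiomatisable while keeping two signs and the standard interpretation.
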